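# The Limits of Ranked Voting Under Unequal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

When voters on a social network rank alternatives by Gaussian estimates of their qualities, many voting rules recover the true ranking if the variances are equal. Rules based on pairwise majority do so even if they are not [Procaccia *et al.*, 2015]. We ask how far the second guarantee extends. Fix $m\ge3$ alternatives and any $\epsilon>0$, and let the variances depend on the edge and the alternative within $[1,1+\epsilon]$. For suitable qualities, every position-dominance consistent rule picks the wrong winner, and no rule can reliably find the winner from top-$(m-2)$ ballots and position counts. In the $m!$-dimensional space of neutral ranking scores, which describes the maximum likelihood rules, the accurate scores span an explicit subspace of dimension $\lfloor m/2\rfloor+1$. The Kemeny rule is the only accurate rule in this class if $m=3$, or if the estimates of different alternatives may be slightly correlated.

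## 1 Introduction

If votes are noisy reports about a true ranking, a voting rule should be *accurate in the limit*: its probability of returning that ranking should tend to 1 as the electorate grows [Caragiannis *et al.*, 2013]. The designer rarely knows how the noise is generated, so it matters which rules remain accurate when assumptions about the noise are slightly wrong.

Procaccia, Shah, and Sodomka [2015] study this question for voters who gather Gaussian quality estimates from conversations on a social network. Under a condition on how voters weight their conversations, and with equal variances, they prove accuracy for all pairwise-majority consistent (PM-c) rules, all strict positional scoring rules, and the modal ranking rule. With unequal variances, PM-c rules remain accurate. Borda count and the modal ranking rule do not, as shown by two computer-found examples with three alternatives and variance ratios of 289 and 4.

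These examples leave much open. The two rules might tolerate a smaller variance ratio. A cleverer use of positions might tolerate any ratio. And PM-c rules might be only a small part of the rules that work. This leads to our question:

> *What must a voting rule observe, and how must it score rankings, to remain accurate when the variances are only slightly unequal?*

**Our Results.** Let $m\ge3$ and $\epsilon>0$ be arbitrary, and let the variances lie in $[1,1+\epsilon]$. Our negative results hold on a network of disjoint edges. They use instances in which two qualities are close, by an amount that may depend on $m$, on $\epsilon$, and on the rule or ballot format.

Everything rests on a rigidity property of Gaussian rankings (Section 5). Suppose $a$ and $b$ are the only alternatives of equal quality, and a function of a vote has mean zero whatever the variances. Then the function must be the outcome of the comparison between $a$ and $b$, multiplied by a weight that depends only on the order of the *other* alternatives.

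In Section 6 we deduce that a rule which reads integer tallies of the votes needs such a weighted comparison for every pair. In particular, if each voter omits only the order of her last two alternatives, no rule can guarantee the best alternative with probability above $1/2$. Adding the exact position counts does not restore accuracy. We also construct one instance on which all position-dominance consistent (PD-c) rules fail. With equal variances, first choices alone suffice on the same networks.

In Section 7 we turn to neutral ranking scoring rules, a class that contains the Kemeny rule, the positional scoring rules, and the modal ranking rule. Every accurate rule in the class has the following form. Split the alternatives into $\lfloor m/2\rfloor$ disjoint pairs, count the pairs on which a vote agrees with a candidate ranking, apply a function $h$ to the count, and sum over all splits. Conversely, every strictly increasing $h$ gives a rule that is accurate on every network, for all bounded variances. Affine increasing $h$ gives the Kemeny rule. For $m\ge4$, the other increasing $h$ give accurate rules that are not PM-c. These additional rules fail if arbitrarily small correlations between alternatives are allowed.

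## 2 Related Work

The closest work is that of Procaccia *et al.* [2015], whose model extends a two-alternative model of Conitzer [2013]. Caragiannis *et al.* [2013] introduced PM-c and PD-c rules. Caragiannis *et al.* [2014] single out the modal ranking rule, within a large class, by its accuracy under all monotonic noise models. Our characterizations are in the same spirit, but use only Gaussian noise close to the equal-variance model.

Conitzer *et al.* [2009] showed that the neutral ranking scoring rules are exactly the neutral maximum likelihood estimators for i.i.d. votes. Young and Levenglick [1978] characterized the Kemeny rule by axioms that include a Condorcet condition. We assume no such condition, and for $m\ge4$ we find that accuracy does not imply one.

In econometrics, it is well known that unequal variances distort choice frequencies. Yan and Yoo [2019], building on Manski [1975], give an estimator that permits unequal variances across alternatives when rankings are complete, and needs stronger assumptions when they are partial. Azari Soufiani *et al.* [2014] show, for a class of moment estimators and known symmetric noise, that consistency requires breaking rankings into all of their pairs. Both results concern particular estimators, whereas our Theorem 1 applies to every procedure. For noise that is identically distributed and log-concave, Alovisetti *et al.* [2026] give algorithms that learn the ranking from first choices alone. Halpern *et al.* [2024] construct indistinguishable profiles for voters who rank queried subsets, without a noise model.

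Two of our ideas have statistical precedents. Lemma 1 is a multi-alternative relative of the classical principle that validity under unknown heteroskedasticity forces sign tests [Pratt and Gibbons, 1981]. The perturbation of a full-dimensional convex hull in Lemma 2 follows a method of Chamberlain [2010] for panel data.

## 3 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives, and let $\mathcal L(A)$ be the set of its rankings. For $\sigma\in\mathcal L(A)$, we write $\sigma(a)$ for the position of $a$. We write $\sigma_{-a}$ and $\sigma_{-ab}$ for the rankings left after deleting $a$, or both $a$ and $b$, and $\sigma_{a\leftrightarrow b}$ for the ranking with $a$ and $b$ exchanged. Let $\chi_{ab}(\sigma)=1$ if $a\succ_\sigma b$, and $\chi_{ab}(\sigma)=-1$ otherwise. A *weighted comparison of $a$ and $b$* is a function of the form
$$\sigma\mapsto\chi_{ab}(\sigma)\,g(\sigma_{-ab}),$$
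where $g$ is any real function.

We consider three families of rules.

- *PM-c rules* return $\tau$ whenever every pair is ordered as in $\tau$ by a strict majority of the votes.
- *PD-c rules* return $\tau$ whenever, for all $a\succ_\tau b$ and all $1\le k<m$, strictly more votes have $a$ than $b$ in the top $k$ positions. Positional scoring rules and Bucklin's rule are examples.
- *Ranking scoring rules* return a ranking $\tau$ that maximizes $\sum_v s(\sigma_v,\tau)$, breaking ties uniformly at random. We always require the score $s$ to be *neutral*, that is, unchanged when the alternatives are renamed in both arguments. Neutral scores form a vector space of dimension $m!$. The Kemeny rule counts the pairs on which $\sigma$ and $\tau$ agree, and the modal ranking rule uses $\mathbb I[\sigma=\tau]$.

## 4 The Model

We use the unequal-variance model of Procaccia *et al.* [2015]. The alternatives have distinct qualities $\mu=(\mu_a)_{a\in A}$, which do not depend on the number $n$ of voters. The true ranking $\sigma^*$ sorts them in decreasing order. The voters form a graph without isolated vertices. Each edge $e$ carries estimates $X_{e,a}\sim\mathcal N(\mu_a,\nu_{e,a}^2)$, and all estimates are independent. Voter $v$ has nonnegative weights $w_v(e)$ on her incident edges, summing to 1. Her vote $\sigma_v$ sorts the alternatives by $Y_{v,a}=\sum_e w_v(e)X_{e,a}$.

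The *paired network* consists of $n/2$ disjoint edges, for even $n$. The endpoints of an edge cast the same vote, and different edges give independent votes. This network satisfies the weight condition of Procaccia *et al.*, which restricts only voters of large degree. We use a weak requirement for negative results and a strong one for positive results.

- A rule is *$\epsilon$-accurate* if it is accurate in the limit on paired networks, for all qualities and all variances in $[1,1+\epsilon]$.
- A rule is *robust* if it is accurate in the limit for all qualities, networks, weights, and uniformly bounded variances.

Fix $\epsilon>0$ and let $\Theta=(1,1+\epsilon)^A$. For $\mu\in\mathbb R^A$ and $\theta\in\Theta$, let $P_{\mu,\theta}$ be the distribution of the ranking of independent variables $\mathcal N(\mu_a,\theta_a)$, and let $\mathbb E_{\mu,\theta}$ denote its expectation. This distribution has full support and is continuous in $\mu$. In proofs we also use vectors $\mu$ with a *single tie at $\{a,b\}$*, meaning that $\mu_a=\mu_b$ and no other two coordinates are equal. We write $\mathbf 1_a$ for the unit vector in coordinate $a$.

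## 5 Tied Qualities

If $\mu_a=\mu_b$, then every weighted comparison of $a$ and $b$ has mean zero, because $\chi_{ab}$ is a fair coin that is independent of $\sigma_{-ab}$. Our main lemma is the converse.

**Lemma 1.** *Let $\mu$ have a single tie at $\{a,b\}$. If $f:\mathcal L(A)\to\mathbb R$ satisfies $\mathbb E_{\mu,\theta}[f]=0$ for all $\theta\in\Theta$, then $f$ is a weighted comparison of $a$ and $b$.*

It is important that $\mu$ is fixed here. Edges may differ in their variances, but they all share the same qualities. The proof first replaces the Gaussians by symmetric two-point distributions. It then removes the symmetry one alternative at a time, which is possible for every alternative whose quality is not tied.

*Proof.* For $y\in\mathbb R^A$ with distinct coordinates, let $F(y)$ be the value of $f$ at the ranking induced by $y$. Set $F(y)=0$ elsewhere. Since $F$ is invariant under common translations, we may assume that $\mu_a=\mu_b=0$.

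**Two-point distributions.** For $t\in(0,\infty)^A$, let
$$\bar F(t)=\sum_{s\in\{\pm1\}^A}F\big((\mu_c+s_ct_c)_{c\in A}\big).$$
The hypothesis says that
$$\int_{(0,\infty)^A}\bar F(t)\exp\Big(-\sum_c \frac{t_c^2}{2\theta_c}\Big)\,dt=0\qquad\text{for all }\theta\in\Theta.$$
After the substitution $u_c=t_c^2$, the integral is a Laplace transform evaluated at $(1/(2\theta_c))_c$. This transform is analytic on the positive orthant and vanishes on an open set, so it vanishes identically. By uniqueness of the Laplace transform, $\bar F=0$ almost everywhere.

**Untied alternatives.** We claim that for every $S\subseteq A\setminus\{a,b\}$ and almost every $(y_S,t_{A\setminus S})$,
$$\sum_{s\in\{\pm1\}^{A\setminus S}}F\big(y_S,(\mu_d+s_dt_d)_{d\notin S}\big)=0. \tag{1}$$
We have just proved this for $S=\emptyset$. Assume it for $S$, take $c\notin S\cup\{a,b\}$, and let $T=A\setminus(S\cup\{c\})$. Fix $(y_S,t_T)$ and define
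$$\phi(x)=\sum_{s\in\{\pm1\}^T}F\big(y_S,\,x,\,(\mu_d+s_dt_d)_{d\in T}\big),$$
where $x$ occupies coordinate $c$. This is a step function whose jumps lie in
$$J=\{y_d:d\in S\}\cup\{\mu_d\pm t_d:d\in T\}.$$

For almost every $(y_S,t_T)$, Equation (1) gives $\phi(\mu_c+t)=-\phi(\mu_c-t)$ for almost every $t$. A jump at $x$ therefore forces a jump at $2\mu_c-x$. So if $\phi$ has a jump, two elements of $J$, possibly the same one, sum to $2\mu_c$.

Each such sum is a nonconstant affine function of $(y_S,t_T)$, except for $(\mu_d+t_d)+(\mu_d-t_d)=2\mu_d$, which differs from $2\mu_c$. Hence, for almost every $(y_S,t_T)$, the function $\phi$ has no jumps. It is then constant and odd about $\mu_c$, so it is zero almost everywhere. This proves (1) for $S\cup\{c\}$.

**The tied pair.** Take $S=A\setminus\{a,b\}$, and list the coordinates of $a$ and $b$ last. Equation (1) reads
$$\sum_{s_a,s_b\in\{\pm1\}}F(y_S,s_at_a,s_bt_b)=0.$$
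The left side is locally constant on the open set where the numbers $y_d,\pm t_a,\pm t_b$ are all distinct, so it vanishes throughout that set. Setting $t_a=1$ and letting $t_b\to0$ gives
$$F(y_S,1,0)+F(y_S,-1,0)=0 \tag{2}$$
whenever the $y_d$ are distinct and avoid $\{-1,0,1\}$.

Let $\sigma$ and $\sigma'$ satisfy $\sigma_{-a}=\sigma'_{-a}$, $a\succ_\sigma b$, and $b\succ_{\sigma'}a$. Place $b$ at $0$ and choose $y_S$ in the order $\sigma_{-a}$. We can choose the positive coordinates so that $1$ falls in the slot of $a$ in $\sigma$. Separately, we can choose the negative coordinates so that $-1$ falls in the slot of $a$ in $\sigma'$. Then (2) gives $f(\sigma)=-f(\sigma')$.

It follows that $\chi_{ab}f$ does not change when $a$ is moved across $b$ to any slot. Two such moves connect any two slots on the same side of $b$, so $\chi_{ab}f$ does not change when $a$ is moved at all. By symmetry, the same holds for $b$. Thus $\chi_{ab}f$ depends only on $\sigma_{-ab}$. ■

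## 6 Positions and Partial Ballots

A *tally* is a map $L:\mathcal L(A)\to\mathbb Z^d$. A rule *reads only $L$* if its possibly randomized output depends only on $n$ and $\sum_vL(\sigma_v)$. We have two examples in mind.

- The *position tally* maps $\sigma$ to the matrix $(\mathbb I[\sigma(c)=i])_{c,i}$.
- A *ballot format* is any function $B$ of the vote, such as its top $k$ alternatives in order. Its tally maps $\sigma$ to the unit vector indexed by $B(\sigma)$.

We say that $L$ *resolves* $\{a,b\}$ if some nonzero weighted comparison of $a$ and $b$ is an affine function of $L$. The pairwise counts resolve every pair. The next lemma shows that, when a pair is not resolved, a change in the qualities can be hidden by changing how often each variance vector occurs.

**Lemma 2.** *Suppose $L$ does not resolve $\{a,b\}$, and let $\mu^0$ have a single tie at $\{a,b\}$. Let $H$ be the affine hull of the range of $L$, and let $C$ be the convex hull of $\{\mathbb E_{\mu^0,\theta}[L]:\theta\in\Theta\}$. Then $C$ has nonempty interior in $H$. Moreover, for every interior point $z$ there are $\theta^1,\dots,\theta^\ell\in\Theta$ and positive weights $\lambda_i(\mu)$, summing to 1 and continuous near $\mu^0$, such that*
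$$Q_\mu=\sum_i\lambda_i(\mu)P_{\mu,\theta^i}\quad\text{satisfies}\quad\mathbb E_{Q_\mu}[L]=z\quad\text{for all $\mu$ near $\mu^0$.}$$

*Proof.* If $C$ had empty interior, some affine function would vanish on $C$ but not on all of $H$. Its composition with $L$ would be nonzero and have mean zero for all $\theta\in\Theta$. By Lemma 1, $L$ would resolve $\{a,b\}$.

Write $p_i(\mu)=\mathbb E_{\mu,\theta^i}[L]\in H$, and let $q=\dim H+1$. Choose $\theta^1,\dots,\theta^q$ so that the points $p_i(\mu^0)$ are affinely independent, and let $z_0$ be their average. Since $z$ is interior, $z=tz_0+(1-t)z_1$ for some $t\in(0,1)$ and $z_1\in C$. Thus, after extending the list, $z=\sum_{i\le\ell}\lambda_ip_i(\mu^0)$ is a convex combination with all $\lambda_i>0$.

Keep $\lambda_{q+1},\dots,\lambda_\ell$ fixed, and solve
$$\sum_{i\le\ell}\lambda_i\,(p_i(\mu),1)=(z,1)$$
for $\lambda_1,\dots,\lambda_q$. For $\mu$ near $\mu^0$, the first $q$ vectors form a basis of the span of $H\times\{1\}$. The solution is therefore unique and continuous in $\mu$, and it remains positive near $\mu^0$. ■

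We can now prove our lower bound.

**Theorem 1.** *Let $\epsilon,\eta>0$, let $L$ be a tally that does not resolve $\{a,b\}$, and let $\tau$ rank $a$ immediately above $b$. There are qualities $\mu^+$ and $\mu^-$, with true rankings $\tau$ and $\tau_{a\leftrightarrow b}$, for which the following hold on paired networks.*

1. *For every rule that reads only $L$ and every sufficiently large even $n$, there are $\mu\in\{\mu^+,\mu^-\}$ and variances in $[1,1+\epsilon]$ under which the rule orders $a$ and $b$ correctly with probability at most $1/2+\eta$.*
2. *If $L$ is the tally of a ballot format $B$, the same holds with the bound $1/2$ and for every even $n$, even if the rule sees the network and every individual ballot $B(\sigma_v)$.*

One of the two quality vectors must occur for infinitely many $n$, so none of these rules is $\epsilon$-accurate. If $\tau$ puts $a$ and $b$ on top, the bounds apply to the probability of finding the best alternative.

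*Proof.* Choose $\mu^0$ with a single tie at $\{a,b\}$ and otherwise ordered as $\tau$. Apply Lemma 2 with any interior point $z$. For a small $\delta>0$, set $\mu^\pm=\mu^0\pm\delta\mathbf 1_a$ and $Q^\pm=Q_{\mu^\pm}$.

Choose the sign uniformly at random. Then give each of the $k=n/2$ edges, independently, the variance vector $\theta^i$ with probability $\lambda_i(\mu^\pm)$. Given the sign, the votes on the edges are i.i.d. from $Q^\pm$. It suffices to bound the success probability in this experiment, because some fixed choice of sign and variances does no better than the average.

**Ballots.** For the tally of a ballot format, $\mathbb E_{Q^+}[L]=\mathbb E_{Q^-}[L]$ says that a ballot has the same distribution under $Q^+$ and $Q^-$. The observations are then independent of the sign, which proves part 2.

**General tallies.** Let $N^\pm\in\mathbb Z^{\mathcal L(A)}$ count the edges that produce each ranking. The rule sees $2\sum_\sigma N^\pm_\sigma L(\sigma)$. The vector $Q^+-Q^-$ solves the linear system
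$$\sum_\sigma u_\sigma=0,\qquad\sum_\sigma u_\sigma L(\sigma)=0.$$
This system has integer coefficients, so its integer solutions form a lattice that spans its real solutions. Hence it has integer solutions $u^k=k(Q^+-Q^-)+O(1)$. The vectors $N^-$ and $N^-+u^k$ have the same tally, so it is enough to show that $N^+$ and $N^-+u^k$ are close in distribution.

Let $R=\eta^{-1/2}$. Since $\mathbb E\|N^+-kQ^+\|^2\le k$, we have $\|N^+-kQ^+\|\le R\sqrt k$ with probability at least $1-\eta$. Consider an integer vector $j=kQ^++\sqrt k\,x$ with coordinate sum $k$ and $\|x\|\le R$. Then $j-u^k=kQ^-+\sqrt k\,x+O(1)$. Stirling's formula for multinomial probabilities gives, uniformly in $j$ as $k\to\infty$,
$$\frac{\Pr[N^-+u^k=j]}{\Pr[N^+=j]}=(1+o(1))\prod_\sigma\sqrt{\frac{Q^+_\sigma}{Q^-_\sigma}}\,\exp\Big(\frac{x_\sigma^2}{2Q_\sigma^+}-\frac{x_\sigma^2}{2Q_\sigma^-}\Big).$$

As $\delta\to0$, both $Q^+$ and $Q^-$ tend to $Q_{\mu^0}$, which has full support. Fix $\delta$ so that the product is at least $1-\eta/2$ for all $\|x\|\le R$. For large $k$ the ratio is then at least $1-\eta$, and the total variation distance is at most $2\eta$. The success probability is therefore at most $1/2+\eta$. ■

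The hypothesis of Theorem 1 holds even when very little is hidden. For $1\le j<m$, let $B_j$ be the ballot format that reports the entire vote except for the relative order of the alternatives in positions $j$ and $j+1$.

**Corollary 1.** *For every $m\ge3$ and $1\le j<m$, the tally of $B_j$ combined with the position tally resolves no pair. Hence, for every $\epsilon>0$, no rule that reads only these tallies is $\epsilon$-accurate, even for the purpose of finding the best alternative.*

*Proof.* An affine function of the combined tally has the form
$$f(\sigma)=\beta(B_j(\sigma))+\sum_c\varphi_c(\sigma(c)).$$
Let $\psi(c)=\varphi_c(j)-\varphi_c(j+1)$. If $\sigma$ has $x$ in position $j$ and $y$ in position $j+1$, then $f(\sigma)-f(\sigma_{x\leftrightarrow y})=\psi(x)-\psi(y)$.

Suppose $f(\sigma)=\chi_{ab}(\sigma)g(\sigma_{-ab})$, and take a third alternative $c$. Exchanging $c$ with an adjacent $a$ or $b$ changes neither factor, so $\psi(a)=\psi(c)=\psi(b)$. Now insert $a$ and $b$ in positions $j$ and $j+1$ of an arbitrary ranking $\rho$ of the other alternatives. This gives $2g(\rho)=\psi(a)-\psi(b)=0$. ■

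Top-$k$ ballots with $k\le m-2$ are functions of $B_{m-1}$, so part 2 of Theorem 1 applies to them. It applies likewise to $k$-approval ballots for every $k$.

A PD-c rule may use more than positions on profiles where its defining condition is silent, so Corollary 1 does not cover the whole family. We can instead make the defining condition force an error.

**Theorem 2.** *For every $m\ge3$ and $\epsilon>0$, there are qualities, and variances in $[1,1+\epsilon]$ on the paired networks, under which every PD-c rule returns the true ranking with its top two alternatives exchanged, with probability tending to 1.*

*Proof.* Let $L$ be the position tally, and let $\mu^0$ have a single tie at $\{a,b\}$, with $a$ and $b$ on top. For a matrix $z$ and $1\le k<m$, define
$$D_{c,d,k}(z)=\sum_{i\le k}(z_{c,i}-z_{d,i}).$$
Let $z^0=\mathbb E_{\mu^0,\theta^0}[L]$, where $\theta^0\in\Theta$ has all coordinates equal to some $\vartheta$. Rows $a$ and $b$ of $z^0$ are equal.

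We claim that $D_{c,d,k}(z^0)>0$ whenever $\mu^0_c>\mu^0_d$. Exchanging coordinates $c$ and $d$ of the Gaussian vector $y$ maps the event "$d$ is in the top $k$ and $c$ is not" onto the event "$c$ is in the top $k$ and $d$ is not". On the first event, which has positive probability, the exchange multiplies the density by $\exp\big((\mu^0_c-\mu_d^0)(y_d-y_c)/\vartheta\big)>1$. This proves the claim.

By Corollary 1, Lemma 2 applies to $L$. Its set $C$ is invariant under exchanging rows $a$ and $b$. By convexity, $C$ has an interior point $z^1$ in which these rows are equal. For small $t>0$, the point $z^2=(1-t)z^0+tz^1$ is interior, has equal rows $a$ and $b$, and retains the strict inequalities of the claim. Let $\sigma$ rank $b$ first and $a$ last. For small $t'>0$, the point $z=(1-t')z^2+t'L(\sigma)$ is still interior and retains those inequalities. In addition, $D_{b,a,k}(z)=t'>0$ for every $k<m$.

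Apply Lemma 2 to $z$, and take $\mu=\mu^0+\delta\mathbf 1_a$ for a small $\delta>0$, so that $a$ is the best alternative. Give the variance vector $\theta^i$ to $\lambda_i(\mu)n/2+O(1)$ edges. By the law of large numbers, $\frac1n\sum_vL(\sigma_v)\to z$ in probability. With probability tending to 1, the PD-c condition then forces the output $\sigma^*_{a\leftrightarrow b}$. ■

For distinct qualities and equal variances, the argument for the claim shows that every PD-c rule, including plurality, is accurate on paired networks. The transition thus occurs exactly at $\epsilon=0$.

## 7 Ranking Scoring Rules

We now ask which rules can succeed when they see complete votes. A *matching* is a set of disjoint pairs of alternatives. Let $r=\lfloor m/2\rfloor$. For a function $h:\{0,\dots,r\}\to\mathbb R$, define the *matching score*
$$s_h(\sigma,\tau)=\sum_{M:\,|M|=r}h\big(\text{number of pairs in $M$ on which $\sigma$ and $\tau$ agree}\big).$$
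If $h$ is affine and increasing, this score defines the Kemeny rule.

**Theorem 3.** *Let $m\ge3$ and $\epsilon>0$.*

1. *If a ranking scoring rule is $\epsilon$-accurate, then its score is a matching score. This holds even if accuracy is required only when all edges have the same variance vector.*
2. *If $h$ is strictly increasing, then the rule with score $s_h$ is robust. If, in addition, $h$ is not affine, then this rule is not PM-c.*

*Consequently, the scores of $\epsilon$-accurate rules span exactly the space of matching scores, which has dimension $\lfloor m/2\rfloor+1$. For $m=3$, the Kemeny rule is the only $\epsilon$-accurate ranking scoring rule.*

We first describe a convenient basis. For a matching $M$ and $0\le k\le r$, let
$$\kappa_M(\sigma,\tau)=\prod_{\{a,b\}\in M}\chi_{ab}(\sigma)\chi_{ab}(\tau),\qquad K_k=\sum_{|M|=k}\kappa_M .$$
In particular, $K_0=1$. For fixed $\tau$, the functions $\kappa_M(\cdot,\tau)$ are linearly independent (Lemma 4 in Appendix A), so $K_0,\dots,K_r$ are as well.

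Each summand of $s_h$ is a symmetric function of $r$ signs, and so has a unique expansion in their elementary symmetric polynomials. Every matching of size $k$ extends to the same positive number of matchings of size $r$. Hence $h\mapsto s_h$ is a linear bijection onto the span of $K_0,\dots,K_r$. Under this bijection, $h$ is affine exactly when $s_h$ involves only $K_0$ and $K_1$.

If $a$ is immediately above $b$ in $\tau$, then exchanging them negates exactly the terms with $\{a,b\}\in M$. Thus, for $k\ge1$,
$$K_k(\sigma,\tau)-K_k(\sigma,\tau_{a\leftrightarrow b})=2\chi_{ab}(\sigma)\,K_{k-1}(\sigma_{-ab},\tau_{-ab}). \tag{3}$$

Call a score $s$ *local* if $s(\cdot,\tau)-s(\cdot,\tau_{a\leftrightarrow b})$ is a weighted comparison of $a$ and $b$ whenever these are adjacent in $\tau$. Equation (3) shows that matching scores are local. The next lemma shows that they are the only neutral scores with this property.

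**Lemma 3.** *For any number of alternatives, every neutral local score is a linear combination of $K_0,\dots,K_r$.*

*Proof.* We use induction on $m$, the cases $m\le1$ being trivial. When $a$ is immediately above $b$ in $\tau$, write
$$s(\sigma,\tau)-s(\sigma,\tau_{a\leftrightarrow b})=2\chi_{ab}(\sigma)\,g_{ab}(\sigma_{-ab},\tau).$$
We show that $g_{ab}$ is itself a neutral local score on $A\setminus\{a,b\}$.

**The weight depends on $\tau$ only through $\tau_{-ab}$.** Suppose $\tau$ contains the consecutive block $abc$, and let $\tau'$ replace it with $cab$. The block can be reversed by adjacent exchanges in two ways:
$$abc\to bac\to bca\to cba,\qquad abc\to acb\to cab\to cba.$$
The total change in score is the same along both paths. Subtracting gives, for all $\sigma$,
$$\chi_{ab}(\sigma)u_1(\sigma_{-ab})+\chi_{ac}(\sigma)u_2(\sigma_{-ac})+\chi_{bc}(\sigma)u_3(\sigma_{-bc})=0,$$
where $u_1=g_{ab}(\cdot,\tau)-g_{ab}(\cdot,\tau')$ and $u_2,u_3$ are some functions.

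Take $\sigma$ with $a$ and $b$ adjacent. Exchanging them negates the first term and preserves the other two, so $u_1(\sigma_{-ab})=0$. Since $\sigma_{-ab}$ is arbitrary, $u_1=0$. Thus the block $ab$ can be moved freely within $\tau$, and
$$g_{ab}(\rho,\tau)=\bar s(\rho,\tau_{-ab})$$
for some score $\bar s$ on $A\setminus\{a,b\}$. This score is neutral because $s$ is.

**The weight is local.** Let $c$ and $d$ be adjacent in a ranking $\omega$ of $A\setminus\{a,b\}$, and let $\tau$ consist of $a,b$ followed by $\omega$. Let $\tau''$ be $\tau$ with both pairs exchanged. Evaluating
$$s(\sigma,\tau)-s(\sigma,\tau_{a\leftrightarrow b})-s(\sigma,\tau_{c\leftrightarrow d})+s(\sigma,\tau'')$$
in the two possible orders gives
$$\chi_{ab}(\sigma)\big[\bar s(\sigma_{-ab},\omega)-\bar s(\sigma_{-ab},\omega_{c\leftrightarrow d})\big]=\chi_{cd}(\sigma)\,u(\sigma_{-cd})$$
for some function $u$. Let $\sigma$ consist of $a,b$ followed by an arbitrary $\rho$. Then $\bar s(\rho,\omega)-\bar s(\rho,\omega_{c\leftrightarrow d})$ equals $\chi_{cd}(\rho)$ times a function of $\rho_{-cd}$, as required.

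**Conclusion.** By induction, $\bar s=\sum_{k=1}^rc_kK_{k-1}$ for some coefficients $c_k$. By neutrality, the same coefficients work for every ordered pair $(a,b)$. Equation (3) now shows that $s-\sum_{k\ge1}c_kK_k$ is unchanged by every adjacent exchange in $\tau$. It therefore depends only on $\sigma$, and by neutrality it is constant. ■

*Proof of Theorem 3.* We treat the assertions in order.

**Necessity.** Let $\tau$ rank $a$ immediately above $b$, and put $f=s(\cdot,\tau)-s(\cdot,\tau_{a\leftrightarrow b})$. Let $\mu^0$ have a single tie at $\{a,b\}$ and otherwise be ordered as $\tau$. Give every edge the same variance vector $\theta\in\Theta$.

For small $\delta>0$, the qualities $\mu=\mu^0+\delta\mathbf 1_a$ have true ranking $\tau$. Hence $\mathbb E_{\mu,\theta}[f]\ge0$, since otherwise $\tau_{a\leftrightarrow b}$ would outscore $\tau$ with probability tending to 1. Similarly, the mean of $f$ is nonpositive under $\mu^0-\delta\mathbf 1_a$. Letting $\delta\to0$ gives $\mathbb E_{\mu^0,\theta}[f]=0$ for every $\theta\in\Theta$. By Lemma 1 the score is local, and by Lemma 3 it is a matching score.

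**Robustness.** Let $\gamma=\min_j(h(j+1)-h(j))>0$. Let $\Delta$ be the smallest gap between qualities, and let $\nu^2$ bound the variances. For each voter $v$, the variables $Y_{v,a}$ are independent Gaussians with means $\mu_a$ and variances at most $\nu^2$. She therefore orders each pair correctly with probability at least $p=\Phi(\Delta/(\sqrt2\,\nu))>1/2$, where $\Phi$ is the standard normal distribution function. These events are independent across the pairs of a matching.

Fix $\tau\ne\sigma^*$ and a matching $M$ of size $r$. The expected contribution of $M$ to the score is multilinear in the agreement probabilities of its pairs, and each partial derivative is at least $\gamma$. Replacing $\tau$ by $\sigma^*$ raises the agreement probability by at least $2p-1$ on each pair that $\tau$ inverts, and leaves the others unchanged. Some $M$ contains an inverted pair, so
$$Z_v=s_h(\sigma_v,\sigma^*)-s_h(\sigma_v,\tau)\quad\text{satisfies}\quad\mathbb E[Z_v]\ge\gamma(2p-1).$$
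The $Z_v$ are uniformly bounded, and $\mathrm{Var}(\sum_vZ_v)=O(n)$ by Lemma 5 in Appendix A. Chebyshev's inequality gives $\Pr[\sum_vZ_v\le0]=O(1/n)$. A union bound over $\tau$ proves robustness.

**Failure of the PM-c property.** Write $s_h=\sum_kc_kK_k$. If $h$ is not affine, then $c_k\neq0$ for some $k\ge2$. Fix $\tau$ with $a$ immediately above $b$, and a matching $M_0$ of size $k$ that contains $\{a,b\}$. Choose an integer $T>|c_1|/|c_k|$. By Lemma 4, there is a rational vector $(x_\sigma)$ with
$$\sum_\sigma x_\sigma\kappa_M(\sigma,\tau)=\begin{cases}1&\text{if }|M|=1,\\-T\,\mathrm{sign}(c_k)&\text{if }M=M_0,\\0&\text{otherwise.}\end{cases}$$
For $M\ne\emptyset$, the function $\kappa_M(\cdot,\tau)$ sums to zero over all rankings. So we can clear denominators and add a large constant to every $x_\sigma$ to obtain a profile in which the sums for $M\neq\emptyset$ are a common positive multiple of those displayed.

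In this profile, every pairwise majority agrees with $\tau$. However, the score of $\tau$ minus that of $\tau_{a\leftrightarrow b}$ is a positive multiple of $c_1-T|c_k|<0$. The rule does not return $\tau$, so it is not PM-c.

**Consequences.** The strictly increasing functions form a nonempty open subset of $\mathbb R^{r+1}$, which gives the statement about the span. For $m=3$, a matching score is $c_0+c_1K_1$. If $c_1=0$, all rankings tie. If $c_1<0$, the reverse of $\sigma^*$ has a higher expected score than $\sigma^*$. So $c_1>0$, and the rule is the Kemeny rule. ■

Locality is easy to check. For example, it fails for the modal ranking rule and for the Squared Kemeny rule of Lederer *et al.* [2024]. In both cases, $|s(\sigma,\tau)-s(\sigma,\tau_{a\leftrightarrow b})|$ can change when $a$ moves past a third alternative in $\sigma$. Neither rule is $\epsilon$-accurate for any $m\ge3$ and $\epsilon>0$.

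The matching rules other than Kemeny's rely on independence between disjoint pairs. Consider the slightly larger *$\epsilon$-correlated model*. Edges remain independent, but the vector $(X_{e,a})_{a\in A}$ has distribution $\mathcal N(\mu,\Sigma_e)$, where $\Sigma_e$ is any positive definite matrix whose entries are within $\epsilon$ of those of the identity.

**Theorem 4.** *Let $m\ge3$ and $\epsilon>0$. A ranking scoring rule is accurate in the limit throughout the $\epsilon$-correlated model if and only if it is the Kemeny rule.*

*Proof.* In this model, $Y_{v,a}-Y_{v,b}$ is Gaussian with mean $\mu_a-\mu_b$ and variance at most $4(1+\epsilon)$. For affine $h$, the robustness argument above needs no independence between pairs, so the Kemeny rule is accurate.

Conversely, an accurate rule has a score $\sum_kc_kK_k$ by Theorem 3. Fix $\tau$ with $a$ immediately above $b$, and let
$$g(\rho)=\sum_{k\ge1}c_kK_{k-1}(\rho,\tau_{-ab}).$$
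Take $c\notin\{a,b\}$. Let $\Sigma(t)$ be the identity matrix with the entries $(a,c)$ and $(c,a)$ changed to $t$. Let $\Psi(\mu,t)$ be the mean of $\chi_{ab}(\sigma)g(\sigma_{-ab})$ when $\sigma$ is induced by $\mathcal N(\mu,\Sigma(t))$. By (3) and the limiting argument in the necessity proof, $\Psi(\mu,t)=0$ for all small $|t|$, whenever $\mu$ has a single tie at $\{a,b\}$ and is otherwise ordered as $\tau$.

The Gaussian density satisfies $\partial_t=\partial_{\mu_a}\partial_{\mu_c}$ [Plackett, 1954], and hence so does $\Psi$. By independence,
$$\Psi(\mu,0)=\Big(2\Phi\big(\tfrac{\mu_a-\mu_b}{\sqrt2}\big)-1\Big)\,G(\mu_{-ab}),$$
where $G$ is the mean of $g$ under unit variances. At the tied vectors $\mu$ above, we obtain
$$0=\partial_t\Psi(\mu,0)=\pi^{-1/2}\,\partial_{\mu_c}G(\mu_{-ab}).$$

This holds for every $c\notin\{a,b\}$, so the gradient of $G$ vanishes on an open set. Since $G$ is real analytic, it is constant. Ordering the qualities according to $\rho$ and letting their gaps grow makes $G$ tend to $g(\rho)$. Thus $g$ is constant, and Lemma 4 on $A\setminus\{a,b\}$ gives $c_k=0$ for all $k\ge2$. Finally, $c_1>0$ as in the case $m=3$. ■

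## 8 Discussion

**The size of the gap.** Our negative results rule out exact recovery for every $\epsilon>0$, but the misordered alternatives are close in quality. We do not bound how large their gap can be. Such a bound, in terms of $m$ and $\epsilon$, would say when a positional rule or a truncated ballot is adequate for approximate recovery.

**The remaining matching scores.** Theorem 3 determines the linear span of the accurate scores and exhibits an open set of robust scores within it. For $m\ge4$, it does not determine which functions $h$ that are not strictly increasing give accurate rules in the independent model. The answer may depend on $\epsilon$.

**Other rules.** We have not characterized all accurate voting rules, and Theorem 3 shows that for $m\ge4$ the PM-c property is not necessary. The necessary condition we prove is that of Theorem 1: a rule that reads a tally must be able to compute, for every pair, a nonzero weighted comparison whose weights ignore where that pair is placed in the vote.

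## References

[Alovisetti *et al.*, 2026] D. Alovisetti, M. Mussi, and A. M. Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.

[Azari Soufiani *et al.*, 2014] H. Azari Soufiani, D. C. Parkes, and L. Xia. Computing parametric ranking models via rank-breaking. In *Proc. of 31st ICML*, pages 360–368, 2014.

[Caragiannis *et al.*, 2013] I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? In *Proc. of 14th EC*, pages 143–160, 2013.

[Caragiannis *et al.*, 2014] I. Caragiannis, A. D. Procaccia, and N. Shah. Modal ranking: A uniquely robust voting rule. In *Proc. of 28th AAAI*, pages 616–622, 2014.

[Chamberlain, 2010] G. Chamberlain. Binary response models for panel data: Identification and information. *Econometrica*, 78(1):159–168, 2010.

[Conitzer, 2013] V. Conitzer. The maximum likelihood approach to voting on social networks. In *Proc. of 51st Allerton*, pages 1482–1487, 2013.

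[Conitzer *et al.*, 2009] V. Conitzer, M. Rognlie, and L. Xia. Preference functions that score rankings and maximum likelihood estimation. In *Proc. of 21st IJCAI*, pages 109–115, 2009.

[Efron and Stein, 1981] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

[Halpern *et al.*, 2024] D. Halpern, S. Hossain, and J. Tucker-Foltz. Computing voting rules with elicited incomplete votes. arXiv:2402.11104, 2024.

[Lederer *et al.*, 2024] P. Lederer, D. Peters, and T. Wąs. The Squared Kemeny rule for averaging rankings. arXiv:2404.08474, 2024.

[Manski, 1975] C. F. Manski. Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3(3):205–228, 1975.

[Plackett, 1954] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

[Pratt and Gibbons, 1981] J. W. Pratt and J. D. Gibbons. *Concepts of Nonparametric Theory*. Springer, 1981.

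[Procaccia *et al.*, 2015] A. D. Procaccia, N. Shah, and E. Sodomka. Ranked voting on social networks. In *Proc. of 24th IJCAI*, 2015.

[Yan and Yoo, 2019] J. Yan and H. I. Yoo. Semiparametric estimation of the random utility model with rank-ordered choice data. *Journal of Econometrics*, 211(2):414–438, 2019.

[Young and Levenglick, 1978] H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics*, 35(2):285–300, 1978.

## A Auxiliary Lemmas

**Lemma 4.** *For fixed $\tau$, the functions $\kappa_M(\cdot,\tau)$, where $M$ ranges over all matchings including the empty one, are linearly independent.*

*Proof.* Suppose $\sum_M\alpha_M\kappa_M(\cdot,\tau)=0$, and let $M_0$ be maximal under inclusion among the matchings with $\alpha_M\ne0$. Fix a ranking in which each pair of $M_0$ is adjacent, and order each of these pairs independently and uniformly at random. This changes no other comparison. The mean of $\kappa_{M_0}\kappa_M$ is therefore zero unless $M\supseteq M_0$, and it is 1 for $M=M_0$. Multiplying the relation by $\kappa_{M_0}$ and averaging gives $\alpha_{M_0}=0$, a contradiction. ■

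The last lemma is a standard consequence of the orthogonal decomposition of functions of independent variables [Efron and Stein, 1981].

**Lemma 5.** *Let the edges of a graph carry independent random vectors, and let $Z_v$ be a bounded function of the vectors on the edges incident to $v$. Then $\mathrm{Var}(\sum_vZ_v)\le2\sum_v\mathrm{Var}(Z_v)$.*

*Proof.* Write $Z_v-\mathbb E[Z_v]=\sum_{S\ne\emptyset}Z_{v,S}$, where $S$ ranges over sets of edges. Components with different sets $S$ are orthogonal, also across different vertices. Moreover, $Z_{v,S}=0$ unless every edge of $S$ is incident to $v$, and for each nonempty $S$ this holds for at most two vertices. Hence
$$\mathrm{Var}\Big(\sum_vZ_v\Big)=\sum_{S\neq\emptyset}\mathbb E\Big[\Big(\sum_vZ_{v,S}\Big)^2\Big]\le2\sum_{S\neq\emptyset}\sum_v\mathbb E[Z_{v,S}^2]=2\sum_v\mathrm{Var}(Z_v).\qquad■$$
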